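# A Short Proof of Q-learning Convergence for Non-Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Majeed and Hutter [2018] showed that Q-learning converges in a history-based environment whenever the optimal Q-values depend on the history only through the agent's state. Their proof delegates the convergence argument to a general theorem on asynchronous stochastic approximation. In this paper, we give a direct proof at full strength, whose only external ingredient is the convergence of $L^2$-bounded martingales. We add to the estimation error the weighted sum of all *future* noise. The corrected error is a plain running average, from which one reads off that the asymptotic error $L$ satisfies $L\le\gamma L$. No auxiliary learning process and no induction over shrinking bounds is needed. After one normalization, the same argument also proves the stochastic approximation theorem that the original proof imports.

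## 1 Introduction

Q-learning [Watkins and Dayan, 1992] estimates optimal action-values from experience, without a model of the environment. Its classical guarantee concerns finite Markov decision processes (MDPs). Majeed and Hutter [2018, Theorem 7] extended the guarantee to Q-value uniform decision processes (QDPs). Here the dynamics may depend on the entire history, provided that the optimal Q-values depend only on a finite state.

The standard convergence proofs have two stages. The first shows that an auxiliary average of the noise,
$$W_{t+1}=(1-\alpha_t)W_t+\alpha_tw_t,$$
tends to zero. This is essentially the convergence theorem itself for discount factor $\gamma=0$. The second stage compares Q-learning with this process over a succession of shrinking error bounds.

We replace both stages by one computation. Instead of subtracting $W_t$ from the error, we add the tail $z_t=\sum_{k\ge t}\alpha_kw_k$ of a convergent series. That $W_t\to0$ needs an argument, whereas $z_t\to0$ is what convergence of the series means. The tail cancels the noise up to a term $\alpha_tz_t$, which is harmless. Nothing about the next transition is used except one conditional mean, so history dependence adds no work.

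Sections 2 and 3 introduce the framework and the QDP class. Section 4 states the theorem, and Section 5 compares our argument with earlier ones. Section 6 contains the complete proof. Section 7, which that proof does not need, treats noise that grows with the iterates. Section 8 concludes.

## 2 Setup

The action set $\mathcal A$, observation set $\mathcal O$ and state set $\mathcal S$ are finite, and rewards are real numbers. At time $t$ the agent has seen a history $h_t$ and picks an action $a_t$. The environment replies with $(o_{t+1},r_{t+1})$, giving $h_{t+1}:=h_ta_to_{t+1}r_{t+1}$. A surjective map $\phi$ from histories to $\mathcal S$ supplies the state $s_t:=\phi(h_t)$. All maps are measurable.

**Definition 1 (History-based Decision Process (HDP))** *An HDP assigns to each history $h$ and action $a$ a distribution $P(\cdot|ha)$ of the next observation and reward.*

For a discount factor $\gamma\in[0,1)$, the optimal Q-value function satisfies
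$$Q^*(h,a)=\mathbb E_{P(\cdot|ha)}\Big[r'+\gamma\max_{\tilde a}Q^*(hao'r',\tilde a)\Big].\tag{1}$$

**Definition 2 (State-process)** *For $s=\phi(h)$, the state-process $p_h(\cdot|sa)$ is the distribution of $(s',r')$, where $(o',r')\sim P(\cdot|ha)$ and $s':=\phi(hao'r')$.*

Q-learning starts from an arbitrary table $q_0\in\mathbb R^{\mathcal S\times\mathcal A}$ and iterates
$$q_{t+1}(s,a):=(1-\alpha_t(s,a))\,q_t(s,a)+\alpha_t(s,a)\Big(r_{t+1}+\gamma\max_{\tilde a}q_t(s_{t+1},\tilde a)\Big),\tag{2}$$
where $\alpha_t(s,a)=0$ unless $(s,a)=(s_t,a_t)$.

The filtration $(\mathcal F_t)$ records everything determined before the environment's reply at time $t$, including $h_t$, $a_t$, $q_t$ and $\alpha_t$. Given $\mathcal F_t$, the reply has distribution $P(\cdot|h_ta_t)$. Actions and learning rates may be randomized and may depend on the whole past.

We write $\|\cdot\|$ for the sup-norm. Any two tables satisfy
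$$\Big|\max_aq(s,a)-\max_aq'(s,a)\Big|\le\|q-q'\|.\tag{3}$$

## 3 Q-Value Uniform Decision Process (QDP)

**Definition 3 (State-uniformity condition)** *The function $Q^*$ is state-uniform if $\phi(h)=\phi(\dot h)$ implies $Q^*(h,a)=Q^*(\dot h,a)$ for all $a$. The state-process is then called a QDP.*

In a QDP, the rule $q^*(\phi(h),a):=Q^*(h,a)$ defines a finite table. Substituting it into (1) gives
$$q^*(s,a)=\mathbb E_{p_h(\cdot|sa)}\Big[r'+\gamma\max_{\tilde a}q^*(s',\tilde a)\Big]\quad\text{whenever }\phi(h)=s.\tag{4}$$
Thus $q^*$ solves the optimality equations of the state-process at all histories, even though $p_h$ varies with $h$. It is the only table that does: by subtraction and (3), any solution $q$ has $\|q-q^*\|\le\gamma\|q-q^*\|$. This is the meaning of $q^*=Q^*$.

## 4 Main Result

**Assumption 4 (Learning rates)** *The rates are nonnegative and, almost surely, every pair $(s,a)$ has*
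$$\sum_{t=0}^\infty\alpha_t(s,a)=\infty,\qquad\sum_{t=0}^\infty\alpha_t^2(s,a)<\infty.\tag{5}$$

Rates larger than one are allowed, and the second sum need not have a deterministic bound or a finite mean. Majeed and Hutter also assume that the state-process is ergodic. That assumption serves only to make (5) attainable, so we omit it.

**Assumption 5 (QDP)** *The optimal Q-value function is state-uniform.*

**Assumption 6 (Bounded rewards)** *There is a constant $R$ such that every reward satisfies $|r|\le R$.*

**Theorem 7 (Q-learning Convergence in QDP [Majeed and Hutter, 2018])** *If Assumptions 4, 5 and 6 hold, then the iterates (2) satisfy $q_t\to q^*=Q^*$ with probability one.*

## 5 Related Work

Watkins and Dayan [1992] prove convergence in MDPs by constructing an auxiliary MDP, the action-replay process. Regehr and Ayoub [2021] give a detailed elementary version. They quote the Robbins–Monro theorem to show that the replay process approximates the true MDP, and then iterate an error estimate over successive time intervals.

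Tsitsiklis [1994] and Jaakkola *et al.* [1994] instead prove general stochastic approximation theorems. Majeed and Hutter verify the hypotheses of one such theorem [Bertsekas and Tsitsiklis, 1996, Proposition 4.5] for history-dependent Bellman operators, extending a result of Li *et al.* [2006] on abstractions of finite MDPs. The imported theorem rests on the convergence of averaged noise, a rescaling argument for boundedness, and an induction over shrinking boxes. Section 6 uses none of these.

The closest earlier proof that we know is that of Kara and Yüksel [2024, Theorem 2.1]. They evaluate the noise at the limit $q^*$, as we do. They subtract the averaged noise $W_t$ and prove that it vanishes. They then show that a small ball is invariant for the corrected error, and reach that ball through repeated comparisons. Their theorem is stated for visit-count learning rates under an ergodicity hypothesis, so it neither contains Theorem 7 nor is contained in it. Averaged noise also underlies the elementary finite-time analysis of Chandak [2026]. Belomestny *et al.* [2026, Lemma 2] begin, as we do, with martingale convergence of the noise series. They then transfer the smallness of its tails to a second, reweighted family of noise sums.

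Our simplification lies in the steps that disappear. Once the noise series converges, no averaged or reweighted noise has to be controlled. One identity and one inequality take the place of that step and of the comparison argument after it.

The individual devices have precedents. Evaluating the noise at the fixed point appears in Szepesvári and Littman [1999] and Wainwright [2019]. The convexity bound on the iterates is standard; see Gosavi [2006]. Correcting an iterate by a sum of future noise is a form of the perturbed-state method [Kushner and Yin, 2003], akin to the summation by parts in Kronecker's lemma. The normalization in Section 7 is adapted from the rescaling of Tsitsiklis [1994]. What we claim is the resulting proof, which we have not found in the literature.

## 6 Convergence Proof

The only result we quote is the $L^2$ martingale convergence theorem.

**Proposition 8 (Section 12.1 of [Williams, 1991])** *Let $X_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[X_t|\mathcal F_t]=0$ and $\sum_t\mathbb E[X_t^2]<\infty$. Then $\sum_tX_t$ converges almost surely to a finite limit.*

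**Proof of Theorem 7.** Put $\Delta_t:=q_t-q^*$ and
$$\begin{aligned}
w_t&:=r_{t+1}+\gamma\max_aq^*(s_{t+1},a)-q^*(s_t,a_t),\\
d_t&:=\gamma\max_aq_t(s_{t+1},a)-\gamma\max_aq^*(s_{t+1},a).
\end{aligned}$$
By (2) and (3), every state-action pair $i$ satisfies
$$\Delta_{t+1}(i)=(1-\alpha_t(i))\,\Delta_t(i)+\alpha_t(i)\,(d_t+w_t),\qquad|d_t|\le\gamma\|\Delta_t\|.\tag{6}$$
This includes the pairs $i\ne(s_t,a_t)$, whose rate is zero.

**Noise is summable.** The variables $w_t$ are $\mathcal F_{t+1}$-measurable and bounded by $R+2\|q^*\|$, and (4) says that they are centered. So, for a constant $C$,
$$\mathbb E[w_t|\mathcal F_t]=0,\qquad\mathbb E[w_t^2|\mathcal F_t]\le C.\tag{7}$$
For $K\in\mathbb N$, let $X_t:=\alpha_t(i)w_t$ if $\sum_{k\le t}\alpha_k^2(i)\le K$, and $X_t:=0$ otherwise. The condition is $\mathcal F_t$-measurable, so $\mathbb E[X_t|\mathcal F_t]=0$ and $\sum_t\mathbb E[X_t^2]\le CK$. Thus Proposition 8 applies. By (5), almost every path has a $K$ for which the condition never fails. Hence $\sum_t\alpha_t(i)w_t$ converges almost surely.

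Fix a path on which this convergence and (5) hold for all $i$. The rest of the proof is deterministic.

**Error is bounded.** By (5), all rates are at most one from some time $t_0$ on. Let $M:=\max\{\|q_{t_0}\|,R/(1-\gamma)\}$. From $t_0$ on, (2) is a convex combination, and it preserves $\|q_t\|\le M$ because $R+\gamma M\le M$. So $L:=\limsup_t\|\Delta_t\|$ is finite.

**Future noise cancels present noise.** Fix $i$, write $\alpha_t$ for $\alpha_t(i)$, and define
$$z_t:=\sum_{k\ge t}\alpha_kw_k,\qquad x_t:=\Delta_t(i)+z_t.$$
Then $z_t\to0$ and $z_{t+1}=z_t-\alpha_tw_t$. Adding the last equation to (6) gives
$$x_{t+1}=(1-\alpha_t)\,x_t+\alpha_t\,(d_t+z_t).\tag{8}$$
Let $c>\gamma L$. There is a $T\ge t_0$ with $|d_t+z_t|\le c$ for all $t\ge T$. For these $t$,
$$|x_{t+1}|-c\;\le\;(1-\alpha_t)(|x_t|-c)\;\le\;(|x_T|-c)\prod_{k=T}^{t}(1-\alpha_k).\tag{9}$$
The product tends to zero because $\sum_k\alpha_k=\infty$. Therefore $\limsup_t|\Delta_t(i)|=\limsup_t|x_t|\le c$. There are finitely many pairs $i$, so $L\le c$. As $c>\gamma L$ was arbitrary, $L\le\gamma L$, and hence $L=0$. ■

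State-uniformity is also necessary for learning $Q^*$, as Majeed and Hutter observe. If $q_t(\phi(h),a)\to Q^*(h,a)$ for all $h$ and $a$, then histories with the same state share one sequence of estimates, and so share its limit.

## 7 Noise That Grows with the Iterates

The proof above bounds the error using the particular form of Q-learning. We now show that its brevity does not depend on this. Dividing the error by its running maximum gives the general theorem, with boundedness and convergence obtained together.

**Proposition 9 (cf. Prop. 4.5 of [Bertsekas and Tsitsiklis, 1996])** *Let $\Delta_t,\alpha_t,d_t,w_t$ be random vectors indexed by a finite set, with $\Delta_t,\alpha_t$ measurable for $\mathcal F_t$ and $w_t$ measurable for $\mathcal F_{t+1}$. Suppose that, for each index $i$,*
$$\Delta_{t+1}(i)=(1-\alpha_t(i))\,\Delta_t(i)+\alpha_t(i)\,(d_t(i)+w_t(i)),$$
*and that the following hold almost surely, for constants $A,B\ge0$ and $\gamma\in[0,1)$.*

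*(a) The rates $\alpha_t(i)$ are nonnegative and satisfy (5).*

*(b) $\mathbb E[w_t(i)|\mathcal F_t]=0$ and $\mathbb E[w_t^2(i)|\mathcal F_t]\le A+B\|\Delta_t\|^2$.*

*(c) $\|d_t\|\le\gamma\|\Delta_t\|$.*

*Then $\Delta_t\to0$ with probability one.*

The version quoted by Majeed and Hutter, for operators $F_t$, is the case $\Delta_t=q_t-q^*$ and $d_t=F_tq_t-q^*$. Their variance bound uses $\|q_t\|^2$, which is at most $2\|\Delta_t\|^2+2\|q^*\|^2$.

**Proof.** Put
$$G_t:=\max\{1,\|\Delta_0\|,\dots,\|\Delta_t\|\},\qquad\rho_t:=\frac{G_t}{G_{t+1}}\in(0,1],\qquad L:=\limsup_t\frac{\|\Delta_t\|}{G_t}\le1.$$
Fix $i$ and omit it from $\alpha_t$, $d_t$ and $w_t$. Since $G_t$ is $\mathcal F_t$-measurable, $w_t/G_t$ satisfies (7) with $C=A+B$. By the argument following (7), the tails $z_t:=\sum_{k\ge t}\alpha_kw_k/G_k$ exist and tend to zero almost surely. For $x_t:=\Delta_t(i)/G_t+z_t$, identity (8) becomes
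$$x_{t+1}=\rho_t\Big[(1-\alpha_t)\,x_t+\alpha_t\Big(\frac{d_t}{G_t}+z_t\Big)\Big]+(1-\rho_t)\,z_{t+1},$$
because the bracket equals $\Delta_{t+1}(i)/G_t+z_{t+1}$.

Fix a path outside the exceptional null sets, and let $c>\gamma L$. For all large $t$ we have $\alpha_t\le1$, $|d_t/G_t+z_t|\le c$ and $|z_{t+1}|\le c$. For these $t$,
$$|x_{t+1}|-c\le\rho_t(1-\alpha_t)(|x_t|-c).$$
The product of the factors $\rho_t(1-\alpha_t)$ tends to zero. As after (9), we obtain $L\le c$, and then $L=0$.

In particular, $\|\Delta_t\|<G_t$ for all large $t$, which forces $G_t=G_{t-1}$. So $G_t$ is eventually constant, and $L=0$ gives $\Delta_t\to0$. ■

## 8 Conclusion

We proved the convergence of Q-learning in every QDP directly from martingale convergence, for any behavior policy and any adapted learning rates satisfying Assumption 4. State-uniformity makes the temporal-difference error at $q^*$ a martingale difference. Adding the weighted tail of these errors turns Q-learning into the running average (8), and discounting then forces the error to zero. The same identity, applied after division by the running maximum, proves the general theorem on which the original proof relied.

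## References

[Belomestny *et al.*, 2026] D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin. Mathematical methods of reinforcement learning. arXiv:2607.06935, 2026.

[Bertsekas and Tsitsiklis, 1996] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[Chandak, 2026] S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

[Gosavi, 2006] A. Gosavi. Boundedness of iterates in Q-learning. *Systems & Control Letters*, 55(4):347–349, 2006.

[Jaakkola *et al.*, 1994] T. Jaakkola, M. I. Jordan, and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6(6):1185–1201, 1994.

[Kara and Yüksel, 2024] A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123, version of March 2024.

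[Kushner and Yin, 2003] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.

[Li *et al.*, 2006] L. Li, T. J. Walsh, and M. L. Littman. Towards a unified theory of state abstraction for MDPs. In *ISAIM*, 2006.

[Majeed and Hutter, 2018] S. J. Majeed and M. Hutter. On Q-learning convergence for non-Markov decision processes. In *IJCAI*, 2018.

[Regehr and Ayoub, 2021] M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

[Szepesvári and Littman, 1999] C. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement-learning algorithms. *Neural Computation*, 11(8):2017–2060, 1999.

[Tsitsiklis, 1994] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16(3):185–202, 1994.

[Wainwright, 2019] M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharper $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

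[Watkins and Dayan, 1992] C. J. C. H. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8(3–4):279–292, 1992.

[Williams, 1991] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
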